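# Exact Step-Size Thresholds for a System of Three Variational Inequalities with One Inverse-Strongly Monotone Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kumam, Junlouchai, and Kumam (2011) studied a cyclic system of three variational inequalities. When the system is built from a single $\alpha$-inverse-strongly monotone mapping and its three step sizes lie in their range $(0,2\alpha)$, all its solutions come from the classical variational inequality. We determine exactly how far this range can be enlarged before other solutions appear for some mapping and some closed convex set. We do the same for gradients of smooth convex functions, and for both classes without constraints. The thresholds are explicit, do not depend on the order of the steps, and are attained in the plane. For example, the steps $\alpha,\alpha,c\alpha$ admit new solutions exactly when $c\ge 9+6\sqrt2$. For gradients the condition is $c\ge16+8\sqrt2$, and without constraints no value of $c$ is large enough.

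## 1. Introduction

A system of variational inequalities is a new problem only if it has solutions that a single inequality does not supply. Let $E$ be a nonempty, closed, convex subset of a real Hilbert space $H$, with metric projection $P_E$. A mapping $A:E\to H$ is *$\alpha$-inverse-strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad\forall x,y\in E.$$
We call $A$ a *gradient* if it is the restriction of $\nabla\psi$, where $\psi$ is convex on $H$ and $\nabla\psi$ is $1/\alpha$-Lipschitz. Gradients are $\alpha$-inverse-strongly monotone. Let $\Gamma$ be the set of $x^*\in E$ with $\langle Ax^*,x-x^*\rangle\ge0$ for all $x\in E$.

Verma [2] introduced a system of two variational inequalities with one mapping and two step sizes, and Ceng, Wang, and Yao [3] allowed two mappings. Kumam, Junlouchai, and Kumam [1] passed to three inequalities. For one mapping their problem, numbered (1.10) in [1], is to find $(x^*,y^*,z^*)\in E^3$ such that, for all $x\in E$,
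$$\begin{aligned}
\langle\lambda Ay^*+x^*-y^*,x-x^*\rangle&\ge0,\\
\langle\mu Az^*+y^*-z^*,x-y^*\rangle&\ge0,\\
\langle\tau Ax^*+z^*-x^*,x-z^*\rangle&\ge0,
\end{aligned}\tag{1.1}$$
where $\lambda,\mu,\tau>0$. The first components of the solutions form the fixed point set $\Upsilon$ of
$$G=P_E(I-\lambda A)P_E(I-\mu A)P_E(I-\tau A).$$
Corollary 3.4 of [1] approximates a point of $\Upsilon$ when $\lambda,\mu,\tau\in(0,2\alpha)$.

Every $x\in\Gamma$ gives the *diagonal* solution $(x,x,x)$. In the range of [1] there are no other solutions. To see this, replace $E$ by the convex hull of a solution. The three factors of $G$ are then averaged and have a common fixed point, so every fixed point of $G$ is fixed by each factor (Bruck and Reich [4]). We ask for which step sizes (1.1) can have a nondiagonal solution.

Steps beyond $2\alpha$ have been studied from other directions. Bartz, Dao, and Phan [5] gave sufficient conditions for compositions to be conically averaged. Grimmer [6] and Altschuler and Parrilo [7] accelerated gradient descent by particular schedules with long steps, and Bok and Altschuler [8] allowed projections. The closest work is that of Goujaud, Dieuleveut, and Taylor [9], who search numerically for cycles of stationary first-order methods by semidefinite programming. We know of no earlier exact answer for (1.1).

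In this paper we answer the question for all positive step sizes. Theorem 3.7 treats general mappings and gradients, and Theorem 4.1 treats the case $E=H$. The reduction to finitely many quadratic inequalities follows the performance estimation method [10–12]. The reversal argument of Lemma 3.3 is in the spirit of the duality of Kim, Ozdaglar, Park, and Ryu [13]. Our thresholds concern the solution set of (1.1). We do not claim that iterating $G$ converges everywhere below them.

## 2. Preliminaries

Replacing $A$ by $\alpha A$, we may take the constant to be $1$ and the steps to be $h=(h_0,h_1,h_2)=(\tau,\mu,\lambda)/\alpha$. With $(x_0,x_1,x_2)=(x^*,z^*,y^*)$ and indices modulo $3$, problem (1.1) reads
$$x_{i+1}=P_E(x_i-h_ig_i),\qquad g_i=Ax_i.$$
Put
$$d_i=x_i-x_{i+1},\quad m_i=g_i-\frac{d_i}{h_i},\quad u=g_0-g_1,\quad v=g_1-g_2,\quad w=x_0-x_2.$$
The characterization of $P_E$ gives
$$\langle m_i,d_i\rangle\ge0,\qquad\langle m_i,d_{i+1}\rangle\le0.\tag{2.1}$$
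Conversely, (2.1) implies $x_{i+1}=P_E(x_i-h_ig_i)$ for $E=\operatorname{conv}\{x_0,x_1,x_2\}$.

Let $D_{ij}=\langle g_i,x_i-x_j\rangle-\frac12\|g_i-g_j\|^2$, $Q_i=D_{i,i+1}+D_{i+1,i}$, and $R=D_{10}+D_{21}+D_{02}$. Then
$$\begin{gathered}
Q_0=\langle u,d_0-u\rangle,\qquad Q_1=\langle v,d_1-v\rangle,\qquad Q_2=\langle u+v,w-u-v\rangle,\\
R=Q_1+\langle u,w-u-v\rangle.
\end{gathered}$$
Inverse-strong monotonicity gives $Q_i\ge0$.

**Lemma 2.1** (Kirszbraun [14]). *A nonexpansive mapping from a subset of $\mathbf R^n$ into $\mathbf R^n$ has a nonexpansive extension to $\mathbf R^n$.*

**Lemma 2.2** (Taylor, Hendrickx, and Glineur [11]). *Given finitely many $x_i,g_i\in\mathbf R^n$ and $\psi_i\in\mathbf R$, there is a convex function $\psi$ with $1$-Lipschitz gradient such that $\psi(x_i)=\psi_i$ and $\nabla\psi(x_i)=g_i$ if and only if $\psi_i-\psi_j\le D_{ij}$ for all $i,j$.*

The necessity of these inequalities is classical and holds in every Hilbert space.

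**Lemma 2.3** (see [1, Corollary 3.5]). *Let $A$ be $\alpha$-inverse-strongly monotone, let $S:E\to E$ be nonexpansive with $F(S)\cap\Gamma\ne\emptyset$, and let $f:E\to E$ be a contraction. Let $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$, with $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $0<\liminf\beta_n\le\limsup\beta_n<1$. For $\nu\in(0,2\alpha)$ and any starting point in $E$, the sequence*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nSP_E(x_n-\nu Ax_n)\tag{2.2}$$
*converges strongly to $\bar x=P_{F(S)\cap\Gamma}f(\bar x)$. Here $F(S)$ is the fixed point set of $S$.*

*Remark 2.4.* The inequalities $Q_i\ge0$ say that $x_i\mapsto x_i-2g_i$ is nonexpansive. By Lemma 2.1, planar vectors that satisfy them and (2.1) form a solution of (1.1) for some $A$. If also $R=0$, then the sum of the $D_{ij}$ along every directed cycle is nonnegative. Numbers $\psi_i$ as in Lemma 2.2 then exist, so $A$ can be chosen to be a gradient.

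## 3. Main Results

In this section we define the thresholds, construct nondiagonal solutions at them, and exclude such solutions below them.

Let $a\le b\le c$ be the numbers $h_0,h_1,h_2$ in increasing order. Put
$$p=\frac a{a+b},\quad q=\frac b{a+b},\quad r=\frac{ab}{a+b},\quad k=1-r,\quad\rho=b-1,\quad\theta=\frac1c+\frac1{a+b}.$$
Note that $r=aq=bp$ and $\theta>pq/r$. We write $t_+=\max\{t,0\}$. For $b<2$, let
$$\delta=\frac{r\,(q(1+k)-r)}{2k(2p-r)},\qquad\bar\delta=\min\{\delta,q\}.$$
Set $\Theta=+\infty$ if $r>1$, and otherwise
$$\Theta=\begin{cases}
\max\left\{q,\dfrac{1-pq}{1+k}\right\},& b\ge2,\\[2mm]
\dfrac{1-pq}{1+k}+\dfrac{(\sqrt k-\sqrt{pq})_+^2}{1-k^2},& b<2,\ \ 4kq\le(1+k)^2p,\\[2mm]
\dfrac{(q+\bar\delta)^2}{4\bar\delta},& b<2,\ \ 4kq>(1+k)^2p.
\end{cases}\tag{3.1}$$
The threshold for gradients is
$$\Theta_\nabla=\begin{cases}
q,&\rho\ge(\sqrt q-\sqrt{q-p})^2,\\[1mm]
\dfrac{(pq-s^2)^2}{4s(p-s)(q-s)},\quad s=1-\sqrt k,&\text{otherwise}.
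\end{cases}\tag{3.2}$$
We shall prove that nondiagonal solutions are possible exactly when $\theta\le\Theta$, and for gradients exactly when $\theta\le\Theta_\nabla$.

Call a real $3\times3$ matrix a *Laplacian* if its off-diagonal entries are nonpositive and its row and column sums vanish. For a Laplacian $\Pi$ and $x,g\in\mathbf R^3$,
$$\mathcal P:=g^T\Pi(x-g)=\sum_{i\ne j}(-\Pi_{ij})D_{ij}.$$
Every nonnegative combination of $Q_0,Q_1,Q_2,R$ has this form, with $\Pi$ symmetric if $R$ is absent.

**Definition 3.1.** A *certificate at $h$* is a quadratic form
$$\mathcal L=g^T\Pi(x-g)+\sum_im_i\Lambda_i$$
that is nonpositive for all $x,g\in\mathbf R^3$, where

(i) $\Pi$ is a Laplacian, and $g^T\Pi g>0$ unless $g$ is constant;

(ii) each $\Lambda_i$ is a nonnegative combination of $d_i$ and $-d_{i+1}$, and $\sum_i\Lambda_i=0$.

The certificate is *symmetric* if $\Pi$ is symmetric.

Condition (i) holds if $R$, or two of the $Q_i$, have positive coefficients in $\mathcal P$. Summing over coordinates shows that $\mathcal L\le0$ also holds for vectors $x_i,g_i\in H$, with products read as inner products.

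**Lemma 3.2.** *A symmetric certificate at $h$ excludes nondiagonal solutions with steps $th$, $0<t<1$. Any certificate excludes them for gradients.*

*Proof.* A solution for $A$ with steps $th$ is a solution for $tA$ with steps $h$. Take $g_i=tAx_i$. The inequalities for $A$ give $g^T\Pi(x-g/t)\ge0$. In the gradient case this follows from Lemma 2.2, since the function values cancel. By (2.1),
$$0\ge\mathcal L\ge(1/t-1)\,g^T\Pi g.$$
So the $g_i$ are equal, and (2.1) gives $\sum\|d_i\|^2/h_i\le\langle g_0,\sum d_i\rangle=0$. □

**Lemma 3.3.** *If there is a certificate at $(h_0,h_1,h_2)$, then there is one at $(h_1,h_0,h_2)$. It is symmetric if the first one is.*

*Proof.* Adding a constant vector to $x$ or $g$ does not change $\mathcal L$. We therefore work in the plane $X=(1,1,1)^\perp$ and take determinants there. Write
$$\mathcal L=g^T\Pi(x-g)+(g-Kx)^T\Lambda x,$$
where $Kx$ is the projection of $(d_i/h_i)_i$ onto $X$. Let $(Zx)_i=x_{i+1}$. Condition (ii) says precisely that $\Lambda=-ZL$ for a Laplacian $L$.

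If $\Lambda x=0$ with $x\ne0$, then $\mathcal L(x,x/2)>0$. Hence $\Lambda$ is invertible. Since $x^TLx\ge0$, we have $\det\Lambda=\det L>0$. Likewise $\det\Pi>0$. Define
$$\Pi'=\frac{\Pi^T}{\det\Pi},\qquad\Lambda'=\frac{\Lambda^T}{\det\Lambda},\qquad K'=(\operatorname{tr}K)I-K,$$
and let $\mathcal L'$ be the corresponding form. If $J$ is a quarter turn of $X$, then
$$J^T\Pi'J=\Pi^{-1},\qquad J^T\Lambda'J=\Lambda^{-1},\qquad J^TK'J=K^T.$$
Substitution gives $\mathcal L'(J\Lambda x,J\Pi^Tg)=\mathcal L(x,g)$. Thus $\mathcal L'\le0$.

Up to a constant vector, $(K'x)_i=(x_i-x_{i-1})/h_{i+1}$. Moreover, $\Lambda^T=-Z^{-1}(ZL^TZ^{-1})$. After the relabelling $i\mapsto-i$, the form $\mathcal L'$ is a certificate at $(h_1,h_0,h_2)$. □

**Lemma 3.4.** *Along each ray $t(a,b,c)$, the differences $\Theta-\theta$ (for $r\le1$) and $\Theta_\nabla-\theta$ are continuous, and both are negative for small $t$. The first is nonnegative at $r=1$, and the second is nonnegative for large $t$.*

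*If $\theta=\Theta$, then $0\le k<1$ and one of the following holds:*

(C1) $\theta=q$ *and* $4\rho(kq-p^2)\ge p^2(2-b)_+^2$;

(C2) $\theta=(1-pq)/(1+k)$, $k\le pq$, *and* $kq\le p^2$;

(C3) $\theta=(1-\sqrt{pqk})^2/(1-k^2)$, $k\ge pq$, $4kq\le(1+k)^2p$, *and* $p>q^2$;

(C4) $\theta=(q+\delta)^2/(4\delta)$, $b<2$, *and* $r/(1+k)\le\delta<q$.

*If $\theta=\Theta_\nabla$, then one of the following holds:*

(C5) $\theta=q$ *and* $\rho\ge(\sqrt q-\sqrt{q-p})^2$;

(C6) $\theta$ *is the second expression in* (3.2), $0<s<p$, *and* $s^2-2qs+pq>0$.

*Proof.* Along a ray, $p$ and $q$ are fixed, and $b<2$ means $k>q-p$. The number $pq$ is a convex combination of $q-p$ and $p^2/q$, and $pq-(q-p)=p-q^2$. Also, $q\ge(1-pq)/(1+k)$ is equivalent to $kq\ge p^2$. Hence the first line of (3.1) gives (C1) or (C2).

The function $4k/(1+k)^2$ increases on $[0,1]$. In the second line we therefore have $p/q>(q-p)/q^2$, that is, $p>q^2$. This gives (C2) or (C3). The third line gives (C1) or (C4), because
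$$\begin{aligned}
2k(2p-r)\big((1+k)\delta-r\big)&=r\big(4kq-(1+k)^2p\big),\\
2k(2p-r)(\delta-q)&=p\big(4\rho(kq-p^2)-p^2(2-b)^2\big).
\end{aligned}$$

We next check the junctions. Suppose $b<2$ and $4kq=(1+k)^2p$. Then $p>q^2$ and $\delta=r/(1+k)$. It follows that $\delta^2=1-p/q<q^2$. It also follows that $4pq/(1+pq)^2<p/q$, so $k>pq$. The last two lines of (3.1) thus both equal $(2-(1+k)p)^2/(4(1-k^2))$.

If $p>q^2$, then $\Theta=(1-pq)/(1+k)$ near $b=2$. If $p\le q^2$, the third line applies for $b<2$. As $b\uparrow2$,
$$\delta=\frac r{2k}\left(1+q+\frac{2(q^2-p)}{2p-r}\right)$$
tends to $+\infty$ or to $q/(q-p)>q$. Hence $\Theta=q$ near $b=2$.

The second line of (3.2) applies exactly when $s<s_*:=q-\sqrt{q(q-p)}$. Here $s_*\le p$ is the smaller root of $s^2-2qs+pq$. In this range,
$$\Theta_\nabla=\frac{(q+\delta_1)^2}{4\delta_1},\qquad\delta_1:=\frac{s(q-s)}{p-s}\in[s,q),\tag{3.3}$$
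and $\delta_1\to q$ as $s\uparrow s_*$. This proves continuity and the alternative (C5) or (C6).

As $t\to0$, both $r\Theta$ and $r\Theta_\nabla$ tend to $pq/2$, while $r\theta>pq$. At $r=1$ we have $\theta\le3/4\le\Theta$. Finally, $\theta\to0$ as $t\to\infty$. □

**Lemma 3.5.** *In each of the cases* (C1)–(C6), *and for every order of the steps, problem* (1.1) *has a nondiagonal solution for some data in $\mathbf R^2$. In* (C5) *and* (C6), *$A$ can be a gradient.*

*Proof.* After a cyclic relabelling, $h_2=c$. Let $p_i=h_i/(a+b)$ for $i=0,1$. Fix a unit vector $w$. Given $u,v\in\mathbf R^2$, set
$$d_0=p_0w+ru,\quad d_1=p_1w-ru,\quad g_0=\frac{d_0}{h_0},\quad g_1=\frac{d_1}{h_1},\quad g_2=g_1-v.$$
Then $g_0-g_1=u$, $m_0=m_1=0$, and $m_2=\theta w-y$, where $y=p_0u+v$. By Remark 2.4 it suffices to arrange
$$Q_0,Q_1,Q_2\ge0,\qquad\langle y,w\rangle=\theta,\qquad\langle y^\perp,u^\perp\rangle\ge0,\tag{3.4}$$
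together with $R=0$ for gradients. Here $\perp$ denotes the component orthogonal to $w$. Let $C[t,t']$ be the circle having the segment from $tw$ to $t'w$ as a diameter.

*Cases (C1) and (C5).* The equation $\theta=q$ forces $b>1$. If $h_0=a$, take $u=0$ and $v=qw$. Then $Q_0=Q_1=R=0$ and $Q_2=pq$. If $h_0=b$, take $u=w$ and $v=0$. Then $Q_1=Q_2=R=0$ and $Q_0=p\rho$. In both cases $m_2=0$.

*Cases (C2) and (C3).* Identify $\mathbf R^2$ with $\mathbf C$ and take $w=1$. Given $\gamma\in[k^2,1)$ with $\gamma\ge pq$, choose a real $t$ with $(k^2+t^2)/(1+t^2)=\gamma$. Put
$$\zeta=1+\mathrm it,\qquad u=\frac{p_0}{k+\mathrm it},\qquad v=\frac1\zeta-u.$$
Then $d_i=\zeta(g_i-g_{i+1})$, so every $Q_i$ vanishes. Moreover,
$$\operatorname{Re}y=\frac{1-\gamma}{1-k^2}\left(1-\frac{pqk}\gamma\right),\qquad\operatorname{Im}y=\frac{\gamma-pq}{p_0}\operatorname{Im}u.$$
In (C2), the choice $\gamma=pq$ gives (3.4) with $m_2=0$.

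In (C3), the choice $\gamma=\sqrt{pqk}$ gives (3.4), provided that $k^3\le pq$. To check this, let $\varphi=(\sqrt5-1)/2$. From $p>q^2$ we get $pq>\varphi^3$. If $k^3>pq$, then $k>\varphi$ and $\gamma>\varphi^2$. Hence $(1-\gamma)^2<\varphi^2<pq(1+k)$, which contradicts $\theta>pq/r$.

*Case (C4).* Let $\delta_0=(q-r)/k<q$. The definition of $\delta$ says that
$$\frac1b-\frac12=\frac{q+\delta_0}{4\delta}>0.$$
With $Y=(\delta^2+q\delta_0)/(q+\delta_0)$, it follows that
$$\frac1c=\frac\delta2-\left(\frac1b-\frac12\right)Y,\qquad\delta\pm Y=\frac{(q\pm\delta)(\delta\pm\delta_0)}{q+\delta_0}.\tag{3.5}$$
We claim that $|\delta_0|\le\delta$. First, $-\delta_0\le(r-\delta)/k\le\delta$. If $b\ge1$, then $\delta\ge(q+\delta_0)/2\ge\delta_0$. If $b<1$ and $\delta<\delta_0$, then (3.5) gives $Y>\delta$ and $1/c<0$, which is impossible.

Suppose $h_0=a$. Choose $d_1\in C[\delta_0,q]$ with $\|d_1\|=\delta$, so that $\langle d_1,w\rangle=Y$. Take $u=(qw-d_1)/r$ and $v=(d_1+\delta w)/2$. Since $d_0-u=k(d_1-\delta_0w)/r$, we get $Q_0=Q_1=0$ and
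$$Q_2=\langle u,d_1-v\rangle+\langle v,d_0-u\rangle=\frac{(q+\delta)(\delta-\delta_0)\big((1+k)\delta-r\big)}{2r(q+\delta_0)}\ge0.$$
By (3.5), $\langle y,w\rangle=\theta$. Both $y^\perp$ and $u^\perp$ are negative multiples of $d_1^\perp$.

Suppose $h_0=b$. Put
$$\omega=\frac{\delta+q}{2\delta}>1,\qquad\omega'=\frac{\delta+\delta_0}{2\delta}\in[0,1],$$
so that $\omega+\omega'=2/b$. Choose $n\in C[0,1]\cap C[\omega',\omega]$. Then $\|n\|^2=\langle n,w\rangle=\omega\omega'/(\omega+\omega'-1)$. Take $v=r(\omega w-n)/(2k)$ and $u=n-v$. Since $d_1-v=r(\omega'w-n)/2$, we get $Q_1=Q_2=0$ and
$$Q_0=q\langle u,w\rangle-k\|u\|^2=\frac{r\omega(1-\omega')\big((1+k)\delta-r\big)}{2k(q+\delta_0)}\ge0.$$
Also $2y=(q-\delta_0)\omega w+(q+\delta_0)n$. Thus $\langle y,w\rangle=\omega(q+\delta)/2=\theta$, and $y^\perp$ and $u^\perp$ are positive multiples of $n^\perp$.

*Case (C6).* Let $j=1-s$ and $\omega=(pq-s^2)/(2(p_0-s))$. The inequalities $s^2-2p_is+pq>0$ give $s<\omega<p_1$. We claim that
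$$j(1-\omega)\le p_0.\tag{3.6}$$
This is equivalent to $pq\le n_0:=jr/(1+s)$. Consider the convex quadratic
$$\Psi(n)=4n(n-s+s^2)-(2-s)(n-s^2)^2.$$
We have $\Psi(0)<0$, and $\Psi(n_0)=s(n_0-s^2)(r-n_0)\ge0$ because $s\le1/2$. The inequality $\theta>pq/r$ says that $\Psi(pq)<0$. This proves (3.6).

Consequently,
$$0\le\frac{p_1-\omega}{js}\le\frac{1-\omega}j\le\frac\omega s.$$
Choose $u\in C[0,(1-\omega)/j]\cap C[(p_1-\omega)/(js),\omega/s]$, and take $v=\omega w-su$. The two circle equations give $Q_1=R=0$ and
$$Y:=\langle u,w\rangle=\frac{\omega(p_1-\omega)}{s(p_1-s)}\in\left[0,\frac{1-\omega}j\right].$$
Hence $Q_0=(p_0-j(1-\omega))Y\ge0$ and $Q_2=\omega(1-\omega-jY)\ge0$. Finally, $y=\omega w+(p_0-s)u$ satisfies the rest of (3.4). □

**Lemma 3.6.** *In each of the cases* (C1)–(C6) *there is a certificate at $(a,b,c)$. In* (C1)–(C4) *it is symmetric.*

*Proof.* All variables are now scalars. Put $z=d_0/a-d_1/b$, so that $d_0=pw+rz$ and $d_1=qw-rz$. Let
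$$\tilde u=m_0-m_1=u-z,\qquad\tilde v=m_1-m_2=v-\theta w+pz.$$
Except in (C2), we use a form
$$\mathcal L=\mathcal P+\tilde u(Uz-Ww)+\tilde v(w+Vz)$$
with constants $U,V,W$. For this form,
$$\begin{aligned}
\Lambda_0&=(U/a-W)d_0-(U/b+W)d_1,\\
\Lambda_1&=\frac{U-V}r\,d_1-\left(1+W-\frac{U-V}a\right)d_2,\\
\Lambda_2&=(1-V/b)d_2-(V/r)d_0.
\end{aligned}$$
Condition (ii) of Definition 3.1 therefore becomes
$$-U/b\le W\le U/a,\qquad0\le U-V\le a(1+W),\qquad0\le V\le b.\tag{3.7}$$
When $\theta=q$, we have $\rho>0$, and $c\ge b$ is equivalent to each of
$$\rho q\le1,\qquad b(b-2)\le a.\tag{3.8}$$
In particular, $\rho\le2$ in that case.

*Case (C1).* Take $\mathcal P=\rho Q_0+Q_1/q$ and $W=\rho p$. Expansion gives
$$\mathcal L=-\rho\left(k-\frac{p^2}q\right)z^2+\big(U-\rho(1+k)\big)z\tilde u+\left(V+\frac{2p-r}q\right)z\tilde v-\rho\tilde u^2-\frac{\tilde v^2}q.$$
So $\mathcal L\le0$ if
$$\frac{(U-\rho(1+k))^2}{4\rho}+\frac{(qV+2p-r)^2}{4q}\le\rho\left(k-\frac{p^2}q\right).\tag{3.9}$$

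If $ab\ge2\rho$, take $U=\rho(1+k)$ and $V=p(b-2)_+/q$. Then (3.9) is the inequality in (C1). Conditions (3.7) follow from $V\le\rho\le U$ and $U-aW=\rho(2-a)\in[0,a]$.

If $t:=ab/(2\rho)<1$, take $V=0$ and $U=a(1+W)$. Then (3.7) holds, and (3.9) becomes
$$\rho\left(1+\frac t{2b}\right)\le b\left(1-\frac t2\right)\left(1+\frac{2\rho t}{b^2}\right).$$
The right side is concave in $t$, so it suffices to check $t=0$ and $t=1$. The first is clear. The second is $b^2-3b+1\le0$. This is immediate for $1<b\le2$. For $b>2$ it follows from $b(b-2)\le a<2\rho/b<\rho$.

*Case (C2).* Here $ab+bc+ca=2(a+b+c)$. The numbers $t_i=1-h_{i+1}h_{i+2}/(a+b+c)$ have sum $1$, and
$$(t_0,t_1,t_2)=\frac{(p^2-qk,\ q^2-pk,\ k+pq)}{1-pq},\qquad0\le t_0\le t_1\le t_2<1.$$
In particular, $t_1,t_2>0$. Take $\mathcal P=t_1Q_0+t_2Q_1+t_0Q_2$. Substituting $u=z$ and $v=\theta w-pz$ shows that $\mathcal P$ vanishes whenever all $m_i=0$.

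Let $\Lambda_i=-\partial\mathcal P/\partial g_i$, evaluated at $g_j=d_j/h_j$. Then $\sum\Lambda_i=0$, and concavity in $g$ gives $\mathcal L\le0$. With $\varepsilon=t_0t_1+t_1t_2+t_2t_0\le1/3$, we have $1/h_i=(1-t_i)/(1+\varepsilon)$. Differentiation yields
$$\Lambda_i=\frac{(1-\varepsilon)(1-t_{i-1})}{1+\varepsilon}\,d_i-\frac{2\varepsilon-(1-\varepsilon)t_i}{1+\varepsilon}\,d_{i+1}.$$
The first fraction is nonnegative. The second is smallest for $i=2$, where it equals
$$\frac{2t_0}a+\left(1-\frac2b\right)t_2=\frac{(pq-k)(1+k)}{r(1-pq)}\ge0.$$

The next three cases share one argument. We take $V=0$ and choose $\mathcal P$ so that, at $u=z$,
$$\mathcal P+(pz+v)w-\theta w^2=-M(v-v^*)^2,\tag{3.10}$$
where $M>0$ and $v^*$ is linear in $w,z$. Each instance of (3.10) follows by comparing coefficients, using $Q_0=pzw-kz^2$ and $Q_1=qvw-rzv-v^2$. We then define $U,W$ by
$$Uz-Ww=-\frac{\partial\mathcal P}{\partial u}\quad\text{at }(u,v)=(z,v^*).$$
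For fixed $w,z$, the concave function $(u,v)\mapsto\mathcal L$ has a critical point of value zero at $(z,v^*)$. Hence $\mathcal L\le0$, and only (3.7) remains to be checked.

*Case (C3).* With $\gamma=\sqrt{pqk}$, take
$$pr\,\mathcal P=\big((1+k)q-2\gamma\big)Q_0+2\gamma Q_1+\big((1+k)p-2\gamma\big)Q_2.$$
The first two coefficients are positive, and the third is nonnegative. Identity (3.10) holds with
$$M=\frac{1+k}r,\qquad v^*=\frac{1-\gamma}{1+k}\,w-\left(1-\frac\gamma p\right)z.$$
We obtain $U=bq$ and $W=\xi/p-1-q$, where $\xi=2(pq+\gamma)/(1+k)$. Conditions (3.7) reduce to $q\le\xi\le1$.

The upper bound follows from $2\gamma\le pq+k$ and $pq\le1/4$. For the lower bound, consider the concave function $t\mapsto2pq+2t\sqrt{pq}-q(1+t^2)$. Its values at $\sqrt{pq}$ and $1$ are $q(4p-1-pq)$ and $2(\sqrt{pq}-q^2)$. Both are positive, since $p>q^2$ and hence $p>1/3$. So the function is positive at $\sqrt k\in[\sqrt{pq},1]$.

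*Case (C4).* Take $\mathcal P=\pi_0Q_0+Q_1/\delta$ with $\pi_0=r^2/(4k\delta)$. Identity (3.10) holds with $M=1/\delta$ and $v^*=((q+\delta)w-rz)/2$. We obtain $U=\pi_0(1+k)$ and $W=\pi_0p$. Since $b<2$, we have $0<2q-r<2k$. Therefore
$$0<\frac Ua-W=\frac{r(2q-r)}{4k\delta}<\frac r{2\delta}\le\frac{1+k}2\le1,$$
which gives (3.7).

*Case (C6).* With $\delta_1$ from (3.3), take $\mathcal P=(s^2R+(1-s^2)Q_1)/\delta_1$. Let $\omega=(q+\delta_1)/2\in(0,1)$. Identity (3.10) holds with $M=1/\delta_1$ and $v^*=\omega w-sz$. We obtain $U=sr/\delta_1$ and $W=s^2(1-\omega)/\delta_1$. Conditions (3.7) follow from $s(1-\omega)\le q$ and $U\le r\le a$.

*Case (C5).* Take $\mathcal P=\rho R+(1/q-\rho)Q_1$, which is allowed by (3.8), and $W=\rho p$. Expansion gives
$$\mathcal L=-\frac{\rho(q-p)}q\,z^2+\big(U-\rho(1+q)\big)z\tilde u+\left(V-\frac{\rho-p}q\right)z\tilde v-\rho\tilde u^2-\rho\tilde u\tilde v-\frac{\tilde v^2}q.$$

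Suppose $\rho\ge1/2$. Take
$$U=\frac{\rho p(1+p)}q,\qquad V=\frac{p(2\rho-1)}q.\tag{3.11}$$
With $t=1-p/q\in[0,1)$, the maximum over $(\tilde u,\tilde v)$ is attained at $(-tz,0)$. It equals $\rho(t^2-t)z^2\le0$. Conditions (3.7) follow from
$$r\le3p\le1+p,\qquad U-V=\frac pq(1-\rho q)\in[0,a],\qquad0\le V\le2\rho-1\le b.$$

Suppose $\rho<1/2$. Take $t=(1-a/(2\rho))_+$, $V=0$, and
$$U=\rho\left(2-\frac{p+\rho}2\right)-2\rho\left(1-\frac{\rho q}4\right)t.$$
Maximizing over $\tilde v$ and then over $\tilde u$ gives
$$4q\,\mathcal L\le\big[(p+\rho)^2-4\rho q+\rho q(4-\rho q)t^2\big]z^2.$$
If $t=0$, the bracket is nonpositive because $\sqrt q-\sqrt{q-p}\le\sqrt\rho\le\sqrt q$. In this case $aW\le3\rho/2\le U\le2\rho\le a$.

If $t>0$, then $t^2\le t$ bounds the bracket by $r(p+\rho+\frac32\rho q-2)<0$. In this case $U=a(1-\frac34\rho q)\in[aW,a]$. Thus (3.7) holds in both cases. □

We can now prove the main result.

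**Theorem 3.7.** *Let $\alpha,\lambda,\mu,\tau>0$, and let $a\le b\le c$ be the numbers $\lambda/\alpha,\mu/\alpha,\tau/\alpha$ in increasing order. Define $\Theta$ and $\Theta_\nabla$ by* (3.1) *and* (3.2).

(i) *If $1/c+1/(a+b)>\Theta$, then every solution of* (1.1) *is diagonal, for every real Hilbert space $H$, every nonempty, closed, convex $E\subset H$, and every $\alpha$-inverse-strongly monotone $A:E\to H$. Thus $\Upsilon=\Gamma$.*

(ii) *If $1/c+1/(a+b)\le\Theta$, then* (1.1) *has a nondiagonal solution for some $\alpha$-inverse-strongly monotone $A$ on a triangle or segment $E\subset\mathbf R^2$.*

*For gradients, both statements hold with $\Theta_\nabla$ in place of $\Theta$.*

*Proof.* Fix the order of the steps and consider the ray $th$. By Lemma 3.4, $\theta=\Theta$ at some $t^*>0$. Lemma 3.5 gives a nondiagonal solution at $t^*h$. Multiplying its mapping by $t^*/t$ gives one at $th$ for every $t\ge t^*$.

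Lemmas 3.6 and 3.3, with a cyclic relabelling, give a symmetric certificate at $t^*h$. By Lemma 3.2, there is no nondiagonal solution for $t<t^*$.

So $t^*$ is the least parameter at which nondiagonal solutions occur. In particular, it is the only zero of $\Theta-\theta$ on the ray. Lemma 3.4 now shows that $\theta\le\Theta$ exactly for $t\ge t^*$. The same argument applies to gradients. □

Setting $a=b$ in the two thresholds gives the following corollary.

**Corollary 3.8.** *Suppose $a=b\le3/2$. Then* (1.1) *has a nondiagonal solution for some data if and only if*
$$a>\frac78\qquad\text{and}\qquad c\ge\frac{a(4-a)}{3-2\sqrt{4-2a}}.$$
*For $a=b=1$ this reads $c\ge9+6\sqrt2$. For gradients and $a=b=1$, the condition is $c\ge16+8\sqrt2$.*

## 4. Some Applications

We first remove the constraint.

**Theorem 4.1.** *With $E=H$, problem* (1.1) *has a nondiagonal solution for some $H$ and some $\alpha$-inverse-strongly monotone $A$ if and only if*
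$$bc\ge a+b+c\qquad\text{or}\qquad ab+bc+ca\ge2(a+b+c).\tag{4.1}$$
*It has one for some gradient if and only if $bc\ge a+b+c$.*

*Proof.* Now every $m_i$ vanishes. Lemmas 3.2 and 3.3 therefore hold, with the same proofs, without the sign conditions on the $\Lambda_i$.

For $r\le1$, condition (4.1) says that $\theta\le\max\{q,(1-pq)/(1+k)\}$. It holds at $r=1$ and persists when the steps are scaled up. At the first point of a ray where it holds, there are two possibilities.

If $\theta=q$ and $kq\ge p^2$, choose $U,V$ so that the left side of (3.9) vanishes. If $\theta=(1-pq)/(1+k)$ and $kq\le p^2$, use the form from (C2), where $k\le pq$ was needed only for a sign. The corresponding examples in Lemma 3.5 have all $m_i=0$, so they are solutions with $E=\mathbf R^2$. The second example requires only $k^2\le pq$, which follows from $kq\le p^2$.

For gradients, $bc=a+b+c$ means $\theta=q$. The choice (3.11) gives $\mathcal L\le0$ at every such point, and the example for (C5) applies as well. Scaling completes the proof. □

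Comparing Theorems 3.7 and 4.1 shows that constraints do not change the answer if $b\ge2$, or for gradients if $b\ge3/2$. For $a=b=1$, however, (4.1) never holds. The cycles of Corollary 3.8 with these steps are therefore created by the projection.

Lengthening a single step can also remove all nondiagonal solutions. They are possible at $(1/2,9/4,9/4)$, but not at $(1,9/4,9/4)$.

A mapping $T:H\to H$ is strictly pseudocontractive with constant $\kappa\in[0,1)$ exactly when $I-T$ is $(1-\kappa)/2$-inverse-strongly monotone. Writing $T_t=(1-t)I+tT$, we obtain the following from Theorem 4.1.

**Corollary 4.2.** *Let $\lambda,\mu,\tau>0$. The equality $F(T_\lambda T_\mu T_\tau)=F(T)$ holds for every real Hilbert space $H$ and every strictly pseudocontractive $T:H\to H$ with constant $\kappa$ if and only if*
$$\max\{2\lambda\mu,\ 2\mu\tau,\ 2\tau\lambda,\ \lambda\mu+\mu\tau+\tau\lambda\}<(1-\kappa)(\lambda+\mu+\tau).$$

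Finally, the problem treated in [1, Corollary 3.4] can be solved throughout the region of Theorem 3.7(i), with one projection per iteration.

**Corollary 4.3.** *Suppose $1/c+1/(a+b)>\Theta$ and $F(S)\cap\Upsilon\ne\emptyset$. Under the remaining hypotheses of Lemma 2.3, the sequence* (2.2) *converges strongly to $\bar x=P_{F(S)\cap\Upsilon}f(\bar x)$, and $(\bar x,\bar x,\bar x)$ solves* (1.1). *For every other positive triple of step sizes, this conclusion fails for some data in $\mathbf R^2$.*

*Proof.* The first assertion follows from Theorem 3.7(i) and Lemma 2.3.

For the second, take a nondiagonal solution from Theorem 3.7(ii), and let $S$ be the constant mapping with value $x^*$. Then $F(S)\cap\Upsilon=\{x^*\}$. Points of $\Gamma$ are fixed by every projected step, so $x^*\notin\Gamma$. Hence $(x^*,x^*,x^*)$ does not solve (1.1). □
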